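# Filtering Undesirable Flows: A Short Proof via Helly's Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polevoy, Trajanovski, Grosso and de Laat study how to filter a lightest set of undesirable flows so that the desirable flows attain their maximum total value. Assuming that every desirable flow has a bottleneck, they give a $b(k+1)$-approximation, where a desirable flow intersects at most $k$ others and each of its edges carries at most $b$ undesirable flows. We give a short, self-contained proof of this result. Helly's theorem shows that any set of flows that obstructs the optimum contains an obstructing set of at most $b(k+1)$ flows, and the standard hitting set argument does the rest. Without bottlenecks, the same proof gives the ratio $bq$, where $q$ is the size of the largest connected component of intersecting desirable flows.

**Keywords:** flow, filter, hitting set, Helly's theorem, approximation

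## 1 Introduction

During a denial of service attack, undesirable (*bad*) flows occupy capacity that desirable (*good*) flows could use. Each bad flow can be filtered at some cost, and an operator wants to restore the full throughput of the good flows cheaply. Polevoy et al. [9] formalized this task. Their main contribution [9, Theorem 4] is a $b(k+1)$-approximation for networks where every good flow has a bottleneck.

The difficulty is that good flows can substitute for one another.

*Example 1.* Two good flows share an edge of capacity 1. Each also has its own edge of capacity 1, filled by its own bad flow. Filtering either bad flow restores the maximum total of 1. Thus, neither bad flow has to be filtered, but the two may not both stay.

We call a set of bad flows that may not all stay a *jam*. Both the proof in [9] and ours reduce weights on small jams, and they differ in how they obtain them. In [9], a small jam is constructed. One shows by an exchange argument that some good flow can grow. One then minimizes the values of that flow and its neighbors over the maximum allocations, tests which of them can grow, and collects their saturated edges.

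We need none of these steps, because *every* minimal jam is small. The reason is a dimension count: the ways to divide a fixed total among $k+1$ flows form a $k$-dimensional set. The algorithm therefore only needs to test feasibility, and the bottlenecks enter the analysis of the ratio only through a count of flows.

Section 2 defines the problem and proves the form of Helly's theorem that we use. Section 3 contains the whole proof of the approximation ratio. Section 4, on which that proof does not depend, matches the running time of [9] and verifies the guarantee for the original algorithm as well. We conclude in Section 5.

### 1.1 Related Work

The model and the ratio $b(k+1)$ are from [9], whose proof is the only earlier one we know. That paper also proves hardness of approximation, which we do not revisit. A sequel [10] deletes edges instead of filtering flows.

Our tools are classical. The closest earlier argument is due to Amaldi and Kann [1]. They use Helly's theorem to approximate, within $n+1$, the least number of relations whose removal makes a linear system in $n$ variables solvable. In our problem, one deletion relaxes many inequalities and many deletions affect the same inequality, and we apply their idea to a few good flows at a time. The weight reduction and its analysis are those of Bar-Yehuda and Even [2], equivalent here to the local ratio step in [9]. We find minimal jams with the deletion filter of Chinneck and Dravnieks [3]. Our contribution is to notice that these tools suffice.

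## 2 Model

We follow [9]. A directed graph $(N,E)$ has capacities $c\colon E\to\mathbb R_{\ge0}$. Its flows $F$ are partitioned into the good flows $GF$ and the bad flows $BF$. Each flow $f$ follows a fixed path with a nonempty edge set $P(f)$, and two flows *intersect* if they share an edge. A bad flow $f$ has a value $v(f)\ge0$ and a weight $w(f)\ge0$, and the bad flows together respect the capacities. If exactly the bad flows $U\subseteq BF$ stay in the network, then an edge $e$ has the residual capacity
$$r_U(e)=c(e)-\sum_{f\in U:\,e\in P(f)}v(f)\ \ge\ 0 .$$

An *allocation* $x$ gives each good flow $g$ a value $x_g\ge0$. Write $|x|$ for its total and $x(e)$ for the sum of $x_g$ over the good flows that use $e$. The allocation *fits* $U$ if $x(e)\le r_U(e)$ for every $e$. Let $M(U)$ be the largest total of an allocation that fits $U$. This is the value of a linear program, so for rational data it is computable in polynomial time [5].

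**Definition 1.** A set $U\subseteq BF$ is a *jam* if $M(U)<M(\emptyset)$. A set $S\subseteq BF$ is a *feasible solution* if $BF\setminus S$ is not a jam. The *Bad Flow Filtering* problem (BFF) asks for a feasible solution of minimum weight.

The empty set is not a jam, and any superset of a jam is a jam. Hence, every feasible solution meets every jam.

**Definition 2.** A *bottleneck* of a good flow $g$ is a set $Z(g)\subseteq P(g)$ such that:

1. every other good flow that intersects $g$ uses all the edges of $Z(g)$;
2. for every edge $i$ that $g$ shares with another good flow and every $U\subseteq BF$, some $e\in Z(g)$ has $r_U(e)\le r_U(i)$.

*Bottleneck-BFF* (BBFF) is the case of BFF where every good flow has a bottleneck.

**Definition 3.** Let $k$ be the maximum number of other good flows that one good flow intersects. Let $b$ be the maximum number of bad flows on an edge of a good flow. A *group* is a connected component of the intersection graph of the good flows, and $q$ is the maximum size of a group.

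Define $M_C(U)$ like $M(U)$, using only the good flows of the group $C$. Distinct groups use disjoint edges, so $M(U)=\sum_C M_C(U)$. Consequently, $U$ is a jam if and only if $M_C(U)<M_C(\emptyset)$ for some group $C$.

### 2.1 Helly's Theorem

**Theorem 1 (Helly [4]).** *If finitely many convex subsets of a $d$-dimensional real affine space have no common point, then some at most $d+1$ of them have no common point.*

For completeness, we recall Radon's proof [11].

*Proof.* Let $K_1,\dots,K_t$ be a minimal subfamily with no common point, and suppose $t\ge d+2$. For each $i$, pick a point $p_i$ that lies in every $K_j$ with $j\ne i$. These points are affinely dependent: $\sum\lambda_ip_i=0$ and $\sum\lambda_i=0$ for some $\lambda\neq0$. So one point $z$ is a convex combination both of the $p_i$ with $\lambda_i>0$ and of the $p_i$ with $\lambda_i<0$. Each index $j$ is missing from one of these two combinations, so $z\in K_j$ for every $j$, a contradiction. ∎

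## 3 Approximation

Algorithm 1 keeps a reduced weight $u(f)$ for every bad flow and filters the flows whose reduced weight reaches zero. It accesses the network only by asking whether a set is a jam.

> **ALGORITHM 1: HitJams**
>
> 1. Set $u\leftarrow w$.
> 2. **While** $U=\{f\in BF: u(f)>0\}$ is a jam:
>    - (a) Set $J\leftarrow U$. For each $f\in U$ in turn, delete $f$ from $J$ if $J\setminus\{f\}$ is a jam.
>    - (b) Subtract $\delta=\min_{f\in J}u(f)$ from $u(f)$ for every $f\in J$.
> 3. **Return** $S=\{f\in BF:u(f)=0\}$.

We begin with the only consequence of Definition 2 that this section needs.

**Observation 1.** *In BBFF, any two flows of a group intersect. Hence, $q\le k+1$.*

*Proof.* Suppose a good flow $g$ intersects two other good flows. Then $Z(g)$ is nonempty by condition 2, and both flows use it by condition 1, so they intersect each other. Thus, every component of the intersection graph is a clique. ∎

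The following lemma is the core of the proof.

**Lemma 1.** *In any BFF instance, every jam $U$ contains a jam of at most $bq$ flows.*

*Proof.* Take a group $C$ with $M_C(U)<M_C(\emptyset)$. For each edge $e$ that $C$ uses, let
$$K_e=\{x\in\mathbb R^C_{\ge0}:\ |x|=M_C(\emptyset),\ \ x(e)\le r_U(e)\}.$$
These convex sets lie in a hyperplane of dimension $|C|-1$. They have no common point, since such a point would fit $U$. By Helly's theorem, there is a set $D$ of at most $|C|$ of these edges with $\bigcap_{e\in D}K_e=\emptyset$.

Let $J$ consist of the flows of $U$ that use an edge of $D$. Then $|J|\le b|C|\le bq$, and $r_J=r_U$ on $D$. An allocation to $C$ of total $M_C(\emptyset)$ that fits $J$ would therefore lie in $\bigcap_{e\in D}K_e$. So there is none, and $J$ is a jam. ∎

We can now prove the main result.

**Theorem 2.** *On any BFF instance, Algorithm 1 returns a feasible solution of weight at most $bq$ times the optimum, in polynomial time for rational data. In particular, it is a $b(k+1)$-approximation for BBFF.*

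*Proof.* Step 2a produces an inclusion-minimal jam, because a flow that could not be deleted from a set cannot be deleted from a subset of it. Thus, $1\le|J|\le bq$ by Lemma 1. Step 2b keeps $u$ nonnegative and makes it vanish on another flow. So there are at most $|BF|$ iterations, each with at most $|BF|+1$ jam tests. The output $S$ is feasible by the stopping condition.

Let $J_t$ and $\delta_t$ be the jam and the amount subtracted in iteration $t$. A flow $f$ loses $\sum_{t:f\in J_t}\delta_t$ in total. This is at most $w(f)$, with equality if $f\in S$. An optimal solution $S^*$ meets every $J_t$, so
$$w(S)=\sum_t\delta_t\,|J_t\cap S|\ \le\ bq\sum_t\delta_t\ \le\ bq\sum_t\delta_t\,|J_t\cap S^*|\ \le\ bq\cdot w(S^*).\tag{1}$$
For BBFF, $q\le k+1$ by Observation 1. ∎

Finally, the bound of Lemma 1 is attained, even with bottlenecks.

*Example 2.* Fix $b\ge1$ and $k\ge0$, and take a $b(k+1)$-uniform hypergraph. Split each hyperedge into $k+1$ blocks of size $b$. Each block gets a good flow that starts on its own edge of capacity $b$. The $k+1$ good flows of a hyperedge end on a common edge of capacity 1, which is their bottleneck. Each vertex becomes a bad flow of value and weight 1 through the first edges of its blocks. Complete all the paths with new unshared edges of capacity 1.

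The group of a hyperedge carries a total of 1 if one of its vertices is filtered, and 0 otherwise. So the minimal jams are exactly the hyperedges, and the feasible solutions are the vertex covers.

For fixed $d\ge2$ and $\varepsilon>0$, the Unique Games Conjecture implies that vertex cover in $d$-uniform hypergraphs is NP-hard to approximate within $d-\varepsilon$ [6]. Under that conjecture, BBFF is therefore NP-hard to approximate within $b(k+1)-\varepsilon$, for fixed $b,k$ with $b(k+1)\ge2$. (A proof of the conjecture is announced in [8]. We do not rely on it.)

## 4 Running Time and the Original Algorithm

It remains to compare with two specifics of [9]: its time bound, and its algorithm MinFilter. One inequality, which makes the saturated edge idea of [9] precise, handles both.

**Lemma 2.** *Let $C$ be a group of a BBFF instance, and let $J\subseteq BF$. For each $h\in C$, suppose that an allocation $x^h$ to $C$ and an edge $e_h\in P(h)$ satisfy $x^h(e_h)\ge r_J(e_h)$. Then*
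$$M_C(J)\le\max\Big\{\max_{h\in C}|x^h|,\ \sum_{h\in C}x^h_h\Big\}.$$

*Proof.* Let $y$ be an allocation to $C$ that fits $J$. If no $e_h$ is shared with another good flow, then $y_h\le r_J(e_h)\le x^h_h$ for all $h$, and we sum over $h$. If some $e_h$ is shared, take $e\in Z(h)$ with $r_J(e)\le r_J(e_h)$. All of $C$ uses $e$, by Observation 1 and condition 1. So $|y|=y(e)\le r_J(e_h)\le|x^h|$. ∎

*Remark 1.* On BBFF, Algorithm 1 takes $O(|E|\,|GF|\,|BF|^2)$ arithmetic operations. This is within the bound $O(|E|\,|GF|\,|BF|\,|F|)$ of [9, Remark 2].

*Proof.* To test a set $U$, give each good flow in turn the least residual capacity remaining on its path. The resulting allocation $x$ fits $U$ and saturates an edge of every good flow. Lemma 2, applied to each group with $J=U$ and all $x^h=x$, shows that $|x|=M(U)$. So each of the $O(|BF|^2)$ tests takes $O(|E|\,|GF|)$ operations, given $r_U$. Updating $r_U$ costs $O(|E|)$ per inserted or deleted flow, and there are $O(|BF|^2)$ updates. ∎

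We now describe MinFilter with its recursion unrolled. It also keeps reduced weights $u$. Let $U$ be the set of bad flows not yet filtered, and call an allocation *maximum* if it fits $U$ and has total $M(U)$. A good flow $h$ *can grow* in $x$ if $x(e)<c(e)$ on all of $P(h)$. Each round does the first of the following that applies.

- Compute a maximum allocation $x$, and stop if no flow can grow in it.
- If some flows of $U$ have $u=0$, filter them.
- For each good flow $h$, let $x^h$ be a maximum allocation that minimizes the value of $h$. Pick a group $C$ for which $H=\{h\in C: h\text{ can grow in }x^h\}$ is nonempty. For each $h\in H$, choose $e_h\in P(h)$ with $x^h(e_h)=r_U(e_h)$, which exists because $x^h$ is maximum. Apply step 2b to the set $J$ of the flows of $U$ that use a chosen edge.

(In [9], $C$ appears as a good flow together with the good flows intersecting it. This is a group by Observation 1.)

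**Corollary 1 ([9, Theorem 4]).** *On BBFF, MinFilter returns a feasible $b(k+1)$-approximation.*

*Proof.* If it stops, Lemma 2 with $J=\emptyset$ and all $x^h=x$ gives $M(\emptyset)\le|x|=M(U)$, so the output is feasible. Otherwise, $U$ is a jam.

Take any group $C$ and define $H$, $e_h$ and $J$ as above, allowing $H=\emptyset$. For $h\in C\setminus H$, choose $e_h\in P(h)$ with $x^h(e_h)=c(e_h)$. Then $x^h(e_h)\ge r_J(e_h)$ for all $h\in C$. Each $x^h$ has total $M_C(U)$ on $C$, and $\sum_{h\in C}x^h_h\le\sum_{h\in C}x_h=M_C(U)$. Lemma 2 therefore gives $M_C(J)\le M_C(U)$.

If $H$ is empty, this says $M_C(\emptyset)\le M_C(U)$. Since $U$ is a jam, some group thus has $H\neq\emptyset$. For any such group, $M_C(U)<M_C(\emptyset)$, so $J$ is a jam, and $|J|\le b|H|\le b(k+1)$. Every reduction makes another weight zero, so the algorithm terminates. It filters only flows with $u=0$, so (1) holds with $k+1$ in place of $q$. ∎

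## 5 Conclusion

Filtering bad flows amounts to hitting every jam. Helly's theorem bounds the size of a minimal jam by $bq$, and bottlenecks give $q\le k+1$. This proves the approximation ratio of [9] and extends it to all instances whose groups have at most $k+1$ flows.

Our argument uses that filtering more flows never hurts, as do general covering methods such as [7]. This can fail when a protocol such as max-min fairness dictates the allocation. That variant, proposed in [9], is not addressed by our proof.
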